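# An exact linear dual for multistage robust convex optimization with fixed recourse and polytope uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Ruiter, Zhen and den Hertog showed that a two-stage robust problem with convex fixed recourse and a polyhedral uncertainty set is equivalent to a two-stage robust *linear* problem with fixed recourse. Their theorem requires the recourse problem to satisfy Slater's condition for every here-and-now decision and every scenario. We prove such an equivalence for any number of stages and without any feasibility or Slater assumption. The uncertainty set may be any bounded polyhedron, including one that couples the stages. The linear model has fixed recourse and as many stages as the original. Its size is polynomial in the dimensions and in the number of stages.

We also examine the remaining hypotheses. If polyhedrality or fixed recourse is dropped, an exact linear model with a compact semidefinite representable uncertainty set need not exist. If boundedness is dropped, no compact convex uncertainty set need suffice. For fixed recourse and any compact convex uncertainty set, we give a safe linear model that is no more conservative than enlarging the set by $\delta$, with size polynomial in $\log(1/\delta)$.

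**Key words:** adjustable robust optimization, multistage models, convex recourse, duality, linear decision rules.

## 1. Introduction

In adjustable robust optimization, decisions alternate with observations of uncertain parameters, and the constraints must hold for all parameter values in a given set. The best understood models are linear with fixed recourse, meaning that the adjustable variables have constant coefficients. Linear decision rules (Ben-Tal et al., 2004) and Fourier–Motzkin elimination (Zhen et al., 2018) apply to such models with any number of stages. Neither applies directly when the adjustable variables enter through nonlinear convex functions.

For two stages, duality closes this gap. Bertsimas and de Ruiter (2016) dualized two-stage linear models. De Ruiter et al. (2023) then turned two-stage convex models with polyhedral uncertainty into linear models with fixed recourse, in which the nonlinear functions of the adjustable variables have moved into the uncertainty set. We call this result, Theorem 1 in their preprint, *the two-stage theorem*. It assumes strong relatively complete recourse: the recourse problem is feasible, and strictly so in its nonlinear constraints, for every here-and-now decision and every scenario.

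The same approach has been used for constraints that are convex in the uncertain parameters (Roos et al., 2020), for convex maximization (Selvi et al., 2022), and for conic satisficing under complete and bounded recourse (Ramachandra et al., 2021). Lefebvre et al. (2022) solve two-stage convex models exactly through a nonconvex separation problem. In all these models the uncertainty is revealed at once. For multistage linear models, Georghiou et al. (2019) give a dynamic programming algorithm under stagewise independent uncertainty. Daryalal et al. (2023) dualize the nonanticipativity constraints and obtain lower bounds from stochastic programs. We know of no multistage counterpart of the two-stage theorem.

The two-stage argument cannot simply be repeated. After the last stage has been dualized, the earlier adjustable variables multiply the new uncertain parameters, so fixed recourse is lost. The inner optimal value is also convex, rather than concave, in these parameters, which prevents the next exchange of infimum and supremum. Our contributions are as follows.

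1. For convex fixed recourse and any polytope as uncertainty set, we construct an equivalent linear model with fixed recourse, the same number of stages and polynomial size (Theorem 1). No recourse assumption or constraint qualification is needed. For two stages and a bounded set, one additional here-and-now variable removes the assumption of the two-stage theorem (Corollary 1).
2. Linear decision rules in the new model are at least as good as a known type of safe approximation based on affine primal policies. For linear constraints they are at least as good as all affine primal policies (Theorem 2).
3. For the binary points of a closed convex set, we obtain an exact model even with non-fixed linear recourse terms (Theorem 3). Under fixed recourse this gives safe approximations of logarithmic size for all compact convex uncertainty sets (Corollary 2).
4. Polyhedrality, fixed recourse and boundedness cannot be omitted from Theorem 1, within the classes of linear models with compact uncertainty sets specified in Theorem 4.

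Several tools are classical. Levin (1969) used Helly's theorem to reduce infinitely many convex constraints to a few. Checking a large tree along one challenged branch is the idea behind alternation in complexity theory (Chandra et al., 1981). Penalizing the distance between a state and its copy is used, for instance, by Zhang and Sun (2020). Large constants linearize complementarity in Fortuny-Amat and McCarl (1981), and products with binary variables in Glover (1975).

Section 2 derives the dualized model and its extensions. Section 3 proves the impossibility results, and §4 concludes.

**Notation.** The all-one vector is $e$ and the unit vectors are $e_l$. The norm $\|\cdot\|$ is the largest absolute entry. The conjugate of $g$ is $g^*$. Perspectives are closed: $0\,h(u/0)$ is the recession function of $h$ at $u$. For $h=g^*$ this equals $\sup_{y\in\operatorname{dom}g}u^\top y$ (Rockafellar, 1970, Theorem 13.3).

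## 2. Linear dual formulation of the multistage model

### 2.1. Framework

There are $H\ge1$ stages after the here-and-now decision $x$. In stage $t$ the block $\zeta_t$ of $\zeta=(\zeta_1,\dots,\zeta_H)\in\mathbb R^{n_\zeta}$ is revealed, and then the block $y_t$ of $y=(y_1,\dots,y_H)\in\mathbb R^{n_y}$ is chosen. A *policy* is a map $y(\cdot)$ on $\mathcal U$ such that $y_t(\zeta)$ depends only on $\zeta_1,\dots,\zeta_t$. We consider

$$
\inf_{x\in\mathcal X}\Big\{f_0(x)\ \Big|\ \text{some policy satisfies } f(x)+F(x)\zeta+g(y(\zeta))\le0\ \ \forall\zeta\in\mathcal U\Big\}.\tag{1}
$$

The components $g_i:\mathbb R^{n_y}\to\mathbb R\cup\{+\infty\}$ of $g$ are proper closed convex functions. The set $\mathcal X$ and the finite-valued maps $f_0,f,F$ are arbitrary. Until §2.5,

$$
\mathcal U=\{\zeta: D\zeta\le d\},\qquad D\in\mathbb R^{p\times n_\zeta},\quad\text{is nonempty and bounded.}\tag{2}
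$$

Let $E_t$ be the matrix with $E_t\zeta=\zeta_t$, and put $D_t=DE_t^\top$ and $F_t=FE_t^\top$. The model of the two-stage theorem is the case $H=1$. Its objective is moved to the constraints with an epigraph variable, and each equality is written as two inequalities.

The *boxed model* is obtained by adding a here-and-now variable $R\ge0$ and the rows $\pm e_l^\top y-R\le0$ for $l=1,\dots,n_y$. From now on $f=f(x,R)$, $F=F(x)$ and $g$ include these rows, and $m$ is the total number of rows. With $u=(u_1,\dots,u_m)$, $u_i\in\mathbb R^{n_y}$ and $v,z\in\mathbb R^m$, define

$$
\mathcal V=\big\{\nu=(u,v,z):\ v\ge0,\ \ v_i\,g_i^*(u_i/v_i)\le z_i,\ \ i=1,\dots,m\big\}.\tag{3}
$$

The $i$-th condition says that $u_i^\top y-z_i\le v_ig_i(y)$ on $\operatorname{dom}g_i$. Hence $\mathcal V$ is a closed convex cone. We write $\bar u=\sum_iu_i$, with blocks $\bar u_1,\dots,\bar u_H$ matching those of $y$. If $f+F\zeta+g(y)\le0$, then

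$$
v^\top(f+F\zeta)+\bar u^\top y-e^\top z\le0\qquad\forall\nu\in\mathcal V.\tag{4}
$$

### 2.2. Reduction to scenario trees

Put $K=n_y+1$. Consider the rooted tree with levels $1,\dots,H$, whose root is on level 1 and whose inner nodes each have $K$ children. This exponentially large tree is used only in proofs.

A *scenario tree* assigns a value $\zeta(n)$ of $\zeta_t$ to each node $n$ on level $t$. For every leaf $n$, the concatenation $\zeta[n]$ of the values on the path to $n$ must lie in $\mathcal U$. Different nodes may carry equal values. A *tree policy* assigns a value $y(n)$ of $y_t$ to each node on level $t$, and $y[n]$ is defined likewise. For multipliers given on the leaves, the value at an inner node always means the sum over the leaves below it.

**Lemma 1.** *Let $\mathcal U$ be any nonempty set, and let $Y(\zeta)\subseteq\mathbb R^{n_y}$ be compact and convex for each $\zeta\in\mathcal U$. A policy with $y(\zeta)\in Y(\zeta)$ for all $\zeta\in\mathcal U$ exists if and only if every scenario tree has a tree policy with $y[n]\in Y(\zeta[n])$ at all leaves.*

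*Proof.* A policy can be restricted to any scenario tree, which proves necessity.

For sufficiency, call a prefix $h=(\zeta_1,\dots,\zeta_t)$ of a point of $\mathcal U$ a history. Let $\pi$ delete the last block of a vector. For $t<H$ define recursively
$$Y(h)=\bigcap_{h'}\pi Y(h'),$$
where $h'$ ranges over the histories that extend $h$ by one stage. These sets are compact and convex. If $Y(h)\neq\emptyset$ for all histories of length one, we obtain a policy by successively choosing $y_t$ with $(y_1,\dots,y_t)\in Y(\zeta_1,\dots,\zeta_t)$.

For a $K$-ary tree $S$ of continuations of $h$, define $Y_S(h)$ by the same recursion, using only the continuations in $S$. We claim that *if a closed convex set $C$ is disjoint from $Y(h)$, then it is disjoint from $Y_S(h)$ for some $S$.*

The claim is trivial for $t=H$, and we use backward induction. By Helly's theorem for compact convex sets in dimension at most $n_y$, there are extensions $h^1,\dots,h^K$ such that
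$$C\cap\bigcap_{k=1}^K\pi Z_k=\emptyset,\qquad Z_k=Y(h^k).$$
Treat $k=1,\dots,K$ in turn. The closed convex set $\pi^{-1}\big(C\cap\bigcap_{k'\ne k}\pi Z_{k'}\big)$ is disjoint from $Y(h^k)$. By induction it is disjoint from some $Y_{S_k}(h^k)$. Replacing $Z_k$ by this set keeps the displayed intersection empty. After $K$ replacements, the trees $S_1,\dots,S_K$ form the required $S$.

If $Y(h)=\emptyset$ for a history of length one, apply the claim with $C$ equal to the whole space. This gives a scenario tree without a feasible tree policy. □

Under (2), the scenario trees form a polytope $\mathcal P$, defined by $D\zeta[n]\le d$ for all leaves $n$.

**Lemma 2.** *Assume (2). A pair $(x,R)$ is feasible for the boxed model if and only if every vertex of $\mathcal P$ has a tree policy that is feasible for the boxed model. Moreover, $x$ is feasible for (1) if and only if $(x,R)$ is feasible for the boxed model for some $R\ge0$.*

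*Proof.* For fixed $(x,R)$ the constraints are jointly convex in the scenario tree and the tree policy. The scenario trees that have a feasible tree policy therefore form a convex set. This set equals $\mathcal P$ exactly when it contains all vertices, so the first statement follows from Lemma 1.

If $x$ is feasible for (1), restrict a feasible policy to the finitely many vertices of $\mathcal P$. Let $R$ bound all resulting entries, and apply the first statement. The converse is immediate. □

**Lemma 3.** *Fix $x$, $R\ge0$, and a scenario tree that has no tree policy feasible for the boxed model. Then there are multipliers $\nu(n)\in\mathcal V$ on the leaves such that $\bar u_s(n)=0$ for every node $n$ on level $t$ and every $s\ge t$, and*
$$
\sum_{\text{leaves }n}\Big(v(n)^\top\big(f+F\zeta[n]\big)-e^\top z(n)\Big)>0.\tag{5}
$$

*Proof.* Let $Q$ be the cube of tree policies with entries in $[-R,R]$. Each point of $Q$ violates some row $i$ at some leaf $n$. Since $g_i=g_i^{**}$, one of the affine functions
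$$(f+F\zeta[n])_i+u^\top y[n]-g_i^*(u),\qquad u\in\operatorname{dom}g_i^*,$$
is positive at that point. By compactness, the maximum of finitely many such functions is positive on $Q$. By the minimax theorem, so is some convex combination of them. This combination has the form
$$\sum_{\text{leaves }n}\Big(v(n)^\top(f+F\zeta[n])+\bar u(n)^\top y[n]-e^\top z(n)\Big),\qquad\nu(n)\in\mathcal V.$$
For a node $n$ on level $t$, the coefficient of $y(n)$ is $\bar u_t(n)$. Minimizing over $Q$ shows that the left-hand side of (5) exceeds $R\sum_t\sum_{n\text{ on level }t}\|\bar u_t(n)\|_1$.

Take a nonzero entry $c$ of such a vector $\bar u_t(n)$, belonging to coordinate $l$ of $y$. At one leaf below or equal to $n$, add $(u_i,v_i,z_i)=(-ce_l,|c|,0)$ to the multiplier of the box row with $g_i(y)=-\operatorname{sign}(c)\,e_l^\top y$. This cancels the entry, changes no other coefficient of the tree policy, and lowers the left-hand side of (5) by $R|c|$.

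After all entries have been treated, (5) holds and $\bar u_t(n)=0$ on level $t$ for every $t$. Summing over the descendants on level $s$ gives $\bar u_s(n)=0$ for $s>t$. □

### 2.3. Stagewise dualization

We must exclude all certificates (5) by a small linear model. There are two difficulties: the tree is exponentially large, and (5) contains products of $v(n)$ and $\zeta[n]$.

To deal with the first, nature reveals only one branch. In each stage it splits its current multiplier into $K$ parts, and the decision maker splits her own multiplier in response. If nature continues with one of its parts, she is bound to the corresponding part of hers.

To deal with the second, nature also supplies signed multipliers $\Lambda_i\in\mathbb R^{p\times n_\zeta}$, $i=1,\dots,m$, which express the products through the rows of $D$. At a vertex of $\mathcal P$, the active rows suffice for this. These multipliers do not involve $x$, so the new uncertainty set is independent of $x$.

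Formally, a *state* is a vector $q=(u,v,z,\Lambda_1,\dots,\Lambda_m)$. The uncertain parameter $\xi^t$ revealed in stage $t$ consists of:

- the block $\zeta_t$ and a state $q^t$;
- states $q^{t,1},\dots,q^{t,K}$, if $t<H$;
- numbers $\rho^{t,1},\dots,\rho^{t,K}$, if $t>1$;
- a vector $a\in\mathbb R^p$, if $t=H$.

The uncertainty set $\Xi$ consists of all $\xi=(\xi^1,\dots,\xi^H)$ that satisfy the following, for all indices for which the terms are defined:

$$
\begin{aligned}
&D\zeta\le d,\qquad \nu^H\in\mathcal V, &&\text{(6a)}\\
&\bar u^t_s=0\ \ (s\ge t),\qquad D_t^\top\Lambda^t_i=v^t_iE_t, &&\text{(6b)}\\
&q^t=\textstyle\sum_kq^{t,k},\quad \|q^t-q^{t-1,k}\|\le\rho^{t,k}\le2,\quad\|q^t\|\le1,\quad\|q^{t,k}\|\le1, &&\text{(6c)}\\
&|(\Lambda^H_i)_{jl}|\le a_j\le1. &&\text{(6d)}
\end{aligned}
$$

The adjustable variables of stage $t$ are $\mu^t=(\theta^t,\lambda^t)\in\mathbb R\times\mathbb R^p$, together with $\mu^{t,1},\dots,\mu^{t,K}\in\mathbb R^{1+p}$ if $t<H$, and $\omega\in\mathbb R^p$ if $t=H$. They may depend on $\xi^1,\dots,\xi^t$. The *dualized model* minimizes $f_0(x)$ over the here-and-now variables $x\in\mathcal X$ and $R,M\ge0$, subject to the following constraints for all $\xi\in\Xi$:

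$$
\begin{aligned}
&(v^1)^\top f(x,R)-e^\top z^1+\theta^1+d^\top\lambda^1\le0, && &&\text{(7a)}\\
&D_t^\top\lambda^t=F_t(x)^\top v^t, &&t=1,\dots,H, &&\text{(7b)}\\
&\mu^t=\textstyle\sum_k\mu^{t,k}, &&t<H, &&\text{(7c)}\\
&-M\rho^{t,k}e\le\mu^t-\mu^{t-1,k}\le M\rho^{t,k}e, &&t>1,\ k=1,\dots,K, &&\text{(7d)}\\
&\lambda^H\ge-Ma,\quad\omega\le Ma,\quad\omega\le M(d-D\zeta),\quad\theta^H+e^\top\omega\ge0. && &&\text{(7e)}
\end{aligned}
$$

These constraints are affine in $\xi$, and the adjustable variables have constant coefficients. So (7) is a robust linear model with fixed recourse. Both $R$ and $M$ are decision variables, and no bound on either has to be known in advance.

The model has $O(Hn_yp)$ adjustable variables and constraints. The set $\Xi$ is compact and convex. It is described by the single nonlinear condition $\nu^H\in\mathcal V$ and by $O\big(Hn_ym(n_y+pn_\zeta)\big)$ parameters and linear constraints.

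**Theorem 1.** *Let $H\ge1$, let the $g_i$ be proper closed convex functions, and let $\mathcal U$ be a nonempty polytope as in (2). A decision $x\in\mathcal X$ is feasible for (1) if and only if there are $R,M\ge0$ such that $(x,R,M)$ is feasible for the dualized model (7). In particular, the two models have the same optimal value and the same optimal decisions $x$.*

*Proof.* By Lemma 2, it suffices to show that $(x,R)$ is feasible for the boxed model if and only if $(x,R,M)$ is feasible for (7) for some $M\ge0$.

*From the boxed model to (7).* Let $y(\cdot)$ be a feasible policy, so that $\|y(\zeta)\|\le R$. For $t=0,\dots,H$ define the linear map $L_t(q)=(\theta_t(q),\lambda(q))$ by

$$
\begin{aligned}
\lambda(q)&=\sum_{i=1}^m\Lambda_iF^\top e_i,\\
\theta_t(q)&=e^\top z-v^\top f-d^\top\lambda(q)-\sum_{s\le t}\Big(\bar u_s^\top y_s(\zeta)+\big(F_s^\top v-D_s^\top\lambda(q)\big)^\top\zeta_s\Big).
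\end{aligned}\tag{8}
$$

The map $L_t$ depends on $\zeta$ only through $\zeta_1,\dots,\zeta_t$, and its coefficients are bounded on $\mathcal U$. Put $\sigma=d-D\zeta\ge0$, $\bar\sigma=\max_{\zeta\in\mathcal U}\|\sigma\|$ and $c=\sum_{i,l}|F_{il}|$. Choose $M\ge c\max\{1,\bar\sigma\}$ such that $\|L_t(q)\|\le M\|q\|$ for all $t$, $q$ and $\zeta\in\mathcal U$. Consider the policy
$$\mu^t=L_t(q^t),\qquad\mu^{t,k}=L_t(q^{t,k}),\qquad\omega_j=M\min\{a_j,\sigma_j\}.$$

By (6b), $D_t^\top\lambda(q^t)=\sum_iv_i^tE_tF^\top e_i=F_t^\top v^t$, which is (7b). Together with $\bar u^t_t=0$, this shows that the term $s=t$ in (8) vanishes at $q^t$. Hence
$$L_t(q^t)=L_{t-1}(q^t).$$
For $t=1$ this gives (7a) with equality. For $t>1$ it gives $\mu^t-\mu^{t-1,k}=L_{t-1}(q^t-q^{t-1,k})$, and (7d) follows from (6c). Constraint (7c) holds by linearity.

By (6d), $|\lambda^H_j|\le ca_j$, so $\lambda^H\ge-Ma$. The bounds on $\omega$ hold by definition. Finally, (8) and (4) give
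$$\theta^H=-\Big((v^H)^\top(f+F\zeta)+(\bar u^H)^\top y(\zeta)-e^\top z^H\Big)-(\lambda^H)^\top\sigma\ \ge\ -c\sum_ja_j\sigma_j\ \ge\ -e^\top\omega.$$
The last step uses $a_j\sigma_j\le\max\{1,\bar\sigma\}\min\{a_j,\sigma_j\}$. This proves (7e).

*From (7) to the boxed model.* Fix a policy that is feasible for (7) at $(x,R,M)$, and suppose that $(x,R)$ is infeasible for the boxed model. By Lemma 2, some vertex $(\zeta(n))_n$ of $\mathcal P$ has no feasible tree policy. Take multipliers $\nu(n)$ from Lemma 3. We contradict (5) in three steps.

*Step 1: the matrices $\Lambda_i$.* The constraints that are active at a vertex span all linear functions on the space containing $\mathcal P$. Hence, for each $i$ and $l$, there are vectors $\Lambda_i(n)e_l\in\mathbb R^p$ on the leaves such that
$$\sum_{\text{leaves }n}v_i(n)\,e_l^\top\zeta'[n]=\sum_{\text{leaves }n}\big(\Lambda_i(n)e_l\big)^\top D\zeta'[n]$$
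identically in $(\zeta'(n))_n$, and such that row $j$ of $\Lambda_i(n)$ is zero whenever $(d-D\zeta[n])_j>0$. Comparing the coefficients of $\zeta'(n)$ for a node $n$ on level $t$ gives $D_t^\top\Lambda_i(n)=v_i(n)E_t$.

Let $q(n)=(\nu(n),\Lambda_1(n),\dots,\Lambda_m(n))$. Multiplying all $q(n)$ by one positive number preserves these properties and (5). So we may assume that $\|q(n)\|\le1$ at every node.

*Step 2: applying the policy on the tree.* To a node $n$ on level $t$, assign the following value of $\xi^t$. Put $\zeta_t=\zeta(n)$ and $q^t=q(n)$, and let $q^{t,1},\dots,q^{t,K}$ be the states of the children of $n$. Give $\rho^{t,k}$ and $a$ the smallest values allowed by (6c) and (6d). Every path from the root to a leaf then defines a point of $\Xi$.

The decisions of stage $t$ depend only on $\xi^1,\dots,\xi^t$, and therefore only on the node $n$ on level $t$. Write $\mu(n)=(\theta(n),\lambda(n))$ for the value of $\mu^t$ there. At the $k$-th child of $n$ we have $\rho^{t+1,k}=0$. By (7d), the value of $\mu$ at that child equals the value of $\mu^{t,k}$ chosen at $n$. By (7c), $\mu(n)$ is then the sum of $\mu$ over the children of $n$, and hence over the leaves below $n$.

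*Step 3: summation.* At a leaf $n$, put $\sigma=d-D\zeta[n]$. For each $j$ we have $\sigma_j=0$ or $a_j=0$. So (7e) gives $\omega\le0$, $\theta(n)\ge0$ and $\lambda(n)^\top\sigma\ge0$. Thus
$$\theta(n)+d^\top\lambda(n)\ge\lambda(n)^\top D\zeta[n].$$
Sum over the leaves, collect the terms of each $\zeta(n)$, and apply (7b):
$$
\begin{aligned}
\theta^1+d^\top\lambda^1&\ge\sum_t\sum_{n\text{ on level }t}\big(D_t^\top\lambda(n)\big)^\top\zeta(n)\\
&=\sum_t\sum_{n\text{ on level }t}\big(F_t^\top v(n)\big)^\top\zeta(n)=\sum_{\text{leaves }n}v(n)^\top F\zeta[n].
\end{aligned}
$$
The vectors $v^1$ and $z^1$ are the sums of $v(n)$ and $z(n)$ over all leaves. So (7a) implies that the left-hand side of (5) is at most zero, a contradiction. □

For two stages most of the construction is unnecessary. What remains is the dual of the two-stage theorem, in homogeneous form, applied to the boxed model.

**Corollary 1.** *Let $H=1$ and assume (2). Then $x\in\mathcal X$ is feasible for (1) if and only if there is an $R\ge0$ such that, for every $\nu\in\mathcal V$ with $\bar u=0$, some $\lambda\ge0$ satisfies*
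$$D^\top\lambda=F(x)^\top v,\qquad v^\top f(x,R)-e^\top z+d^\top\lambda\le0.$$

*Proof.* By (4) and Lemma 3, $(x,R)$ is feasible for the boxed model if and only if $v^\top f-e^\top z+\max_{\zeta\in\mathcal U}v^\top F\zeta\le0$ for all such $\nu$. Apply linear programming duality to the maximum, and then Lemma 2. □

**Example 1 (The variable $R$ is needed).** Let $H=1$, $\mathcal U=[0,1]$ and $y=(y',y'')\in\mathbb R^2$. Minimize $x\in\mathbb R$ subject to
$$\|y\|_2-y''\le0,\qquad\zeta-x-y'\le0.$$
The first row forces $y'=0$, so the optimal value is 1.

Now omit the box rows from the dual. If $\nu\in\mathcal V$ and $\bar u=0$, then $v^\top g(y)\ge-e^\top z$ for all $y$. Taking $y=(\tau,\tau^2)$ with $\tau\to\infty$ gives $v_2=0$, and taking $y=0$ gives $e^\top z\ge0$. Thus $\lambda=0$ is feasible for every $x$, and the dual value is $-\infty$. With the box rows, Corollary 1 gives the correct value. □

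The two-stage theorem allows unbounded polyhedra under its recourse assumption. Theorem 1 does not cover that case; see Theorem 4(c).

### 2.4. Linear decision rules in the dualized model

Substituting linear decision rules in (7) gives a static robust linear model over $\Xi$, to which the methods of Ben-Tal et al. (2015) apply. We compare it with a direct safe approximation of (1).

An *affine policy* has the form $y^0+Y\zeta$ with $Y$ block lower triangular. Put $\sigma_0(\zeta)=1$ and $\sigma_j(\zeta)=(d-D\zeta)_j$. Consider the following system in $(\alpha_{ij},\beta_{ij},\gamma_{ij})\in\mathbb R\times\mathbb R^{n_y}\times\mathbb R_+$, for $i=1,\dots,m$ and $j=0,\dots,p$:

$$
\gamma_{ij}\,g_i(\beta_{ij}/\gamma_{ij})\le\alpha_{ij},\qquad
\sum_{j=0}^p\sigma_j(\zeta)\,(\alpha_{ij},\beta_{ij},\gamma_{ij})=\big(-(f+F\zeta)_i,\ y^0+Y\zeta,\ 1\big).\tag{9}
$$

The equation is an identity of affine functions of $\zeta$. Since perspectives are sublinear, (9) implies that the affine policy is feasible. Perspective systems of this type arise from the two-stage approach (Roos et al., 2020; de Ruiter et al., 2023), and we claim no novelty for (9).

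**Theorem 2.** *Assume (2). If $x$, $R\ge0$ and an affine policy satisfy (9), then for some $M$ the triple $(x,R,M)$ is feasible for (7) with linear decision rules. If all $g_i$ are affine, then every affine policy that is feasible for the boxed model satisfies (9).*

*Proof.* Define $\ell_j(\nu)=\sum_i(\alpha_{ij}v_i-\beta_{ij}^\top u_i+\gamma_{ij}z_i)$. Each summand is nonnegative on $\mathcal V$. For $\gamma_{ij}>0$ this follows from $u_i^\top y-z_i\le v_ig_i(y)$ at $y=\beta_{ij}/\gamma_{ij}$, and for $\gamma_{ij}=0$ it follows by taking limits.

Write $\ell=(\theta,\lambda)$ with $\theta=\ell_0$ and $\lambda=(\ell_1,\dots,\ell_p)$. Comparing coefficients in (9) gives
$$\theta(\nu)+d^\top\lambda(\nu)=e^\top z-v^\top f-\bar u^\top y^0,\qquad D^\top\lambda(\nu)=F^\top v+Y^\top\bar u.$$
Take $\mu^t=\ell(\nu^t)$, $\mu^{t,k}=\ell(\nu^{t,k})$ and $\omega=0$, and let $M$ be the operator norm of $\ell$. Then (7a) holds because $\bar u^1=0$. Block $t$ of $Y^\top\bar u^t$ involves only the blocks $\bar u^t_s$ with $s\ge t$, so it vanishes, and (7b) holds. Constraints (7c)–(7e) follow from linearity, the choice of $M$, and $\ell(\nu^H)\ge0$.

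Now let $g_i(y)=b_i^\top y+c_i$. The matrix $D$ has full column rank, so $y^0+Y\zeta=\sum_j\sigma_j(\zeta)\beta_j$ for suitable $\beta_j$. The slack of row $i$ is an affine function that is nonnegative on $\mathcal U$. By Farkas' lemma it equals $\sum_j\kappa_{ij}\sigma_j(\zeta)$ with $\kappa_{ij}\ge0$. Then (9) holds with $\gamma_{i0}=1$, $\gamma_{ij}=0$ for $j\ge1$, $\beta_{ij}=\beta_j$ and $\alpha_{ij}=b_i^\top\beta_j+c_i\gamma_{ij}+\kappa_{ij}$. □

### 2.5. Extension to other uncertainty sets and to non-fixed recourse

When the uncertain parameters are binary, the products in (5) can be linearized directly. The recourse then need not be fixed.

**Theorem 3.** *Let $C\subseteq[0,1]^{n_\zeta}$ be closed and convex, and let $\mathcal U=C\cap\{0,1\}^{n_\zeta}$ be nonempty. Replace the constraints of (1) by*
$$f(x)+F(x)\zeta+B(\zeta)y+g(y)\le0,\tag{10}$$
*where the matrix $B(\zeta)$ is linear in $\zeta$. Then $x$ is feasible if and only if, for some $R,M\ge0$, the triple $(x,R,M)$ is feasible for model (11) of Appendix A. That model is linear, has fixed recourse and $H$ adjustable stages, and is of polynomial size. Its uncertainty set is compact and convex, and is described by $\zeta\in C$, $\nu^H\in\mathcal V$ and linear constraints.*

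*Proof.* See Appendix A. □

Let $\mathcal X(\mathcal U)$ denote the feasible set of (1) for the uncertainty set $\mathcal U$. Any compact set can be rescaled to lie in the unit cube.

**Corollary 2.** *Consider (1), with fixed recourse, for a nonempty compact convex set $\mathcal U\subseteq[0,1]^{n_\zeta}$. Let $r\ge1$ be an integer, $\delta=2^{-r}$ and $\mathcal U_\delta=\mathcal U+[-\delta,\delta]^{n_\zeta}$. There is a linear model with fixed recourse and $H$ adjustable stages whose set $\mathcal X_\delta$ of feasible decisions $x$ satisfies*
$$\mathcal X(\mathcal U_\delta)\subseteq\mathcal X_\delta\subseteq\mathcal X(\mathcal U).$$
*Its size is polynomial in $H$, the dimensions and $r$. Its uncertainty set is described by one copy of $\mathcal U_\delta$, one copy of $\mathcal V$ and linear constraints.*

*Proof.* For $b=(b^0,\dots,b^r)\in[0,1]^{(r+1)n_\zeta}$, let $\varphi(b)=\delta\sum_{h=0}^r2^hb^h$ and $C=\{b:\varphi(b)\in\mathcal U_\delta\}$. Substitute $\zeta=\varphi(b)$, reveal the digits of $\zeta_t$ in stage $t$, and apply Theorem 3. Binary expansions are unique, so the resulting feasible set is $\mathcal X_\delta=\mathcal X(G)$, where $G$ is the image of the binary points of $C$. The first inclusion follows from $G\subseteq\mathcal U_\delta$.

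For the second, let $y(\cdot)$ be a feasible policy on $G$. Given $\zeta\in\mathcal U$, round its coordinates independently and without bias to neighbouring multiples of $\delta$. The random result $\hat\zeta$ lies in $G$ and has mean $\zeta$. The distribution of its first $t$ blocks depends only on $\zeta_1,\dots,\zeta_t$. So $\zeta\mapsto\mathbb E\,y(\hat\zeta)$ is a policy on $\mathcal U$, and it is feasible by Jensen's inequality. □

## 3. Limits of exact linear reformulation

De Ruiter et al. observe in their preprint that their method breaks down for non-polyhedral sets and for non-fixed recourse. We show that the obstacle applies to a whole class of reformulations, whatever their size or number of stages.

In this section a *linear model* has here-and-now variables $(x,x')$ in a closed set $\mathcal X'$, finitely many stages, and a nonempty compact convex uncertainty set $\Xi$. Its constraints on the policy $\eta(\cdot)$ are
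$$G\eta(\xi)\le h(x,x',\xi)\qquad\forall\xi\in\Xi,$$
where $G$ is constant and $h$ is affine in $(x,x')$ and in $\xi$ separately. The model *represents* the set of all $x$ that are feasible together with some $x'$. It is *semidefinite* if $\mathcal X'$ and $\Xi$ are semidefinite representable (SDR), that is, projections of solution sets of linear matrix inequalities.

SDR sets are closed under finite intersections and under affine images and preimages. We also use three published facts.

- The affine functions that are nonnegative on an SDR set form an SDR cone (Gouveia and Netzer, 2011, Proposition 3.1). Dualizing twice shows that the closed conic hull of an SDR set is SDR.
- The copositive cone $\mathrm{COP}_5$, consisting of the symmetric $5\times5$ matrices $A$ with $\zeta^\top A\zeta\ge0$ for all $\zeta\ge0$, is not SDR (Bodirsky et al., 2022).
- For each matrix $G$ there is a constant $\kappa$ such that every solvable system $G\eta\le h$ has a solution with $\|\eta\|\le\kappa\|h\|$ (Hoffman, 1952).

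Suppose that $f$ and $F$ are affine and $\mathcal X$ is the whole space. Then (7) is a linear model. By the first fact, it is semidefinite whenever the $g_i$ have SDR epigraphs. The next theorem shows that these conclusions fail without the hypotheses of Theorem 1.

**Theorem 4.** *There are instances with $H=1$, affine $f$ and $F$, and unrestricted $x$, of each of the following kinds.*

*(a) The recourse is fixed, the constraints are second-order cone constraints, and $\mathcal U$ is compact and second-order cone representable. No semidefinite linear model represents the feasible set.*

*(b) The constraints are linear with non-fixed recourse, and $\mathcal U$ is a simplex. No semidefinite linear model represents the feasible set.*

*(c) The recourse is fixed, the $g_i$ are finite convex functions, and $\mathcal U=[0,\infty)$. No linear model represents the feasible set.*

*Proof.* We first show that a set represented by a linear model is a countable union of compact sets, and that it is SDR if the model is semidefinite.

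Let $\hat\Xi$ be the set of scenario trees of the linear model, with branching number $\dim\eta+1$. This set is compact, and it is SDR if $\Xi$ is. On a tree $\hat\xi$, the constraints form a system $\hat G\hat\eta\le\hat h(x,x',\hat\xi)$ with a fixed matrix $\hat G$. For fixed $(x,x')$, Hoffman's bound provides one box that contains a solution of every solvable system of this kind. By Lemma 1, $(x,x')\in\mathcal X'$ is therefore feasible if and only if all these systems are solvable.

Let $w^1,\dots,w^J$ generate the cone $\{w\ge0:\hat G^\top w=0\}$. By Farkas' lemma, feasibility means that each affine function $\hat\xi\mapsto(w^j)^\top\hat h(x,x',\hat\xi)$ is nonnegative on $\hat\Xi$. The coefficients of these functions are affine in $(x,x')$. So the feasible pairs form a closed set, which is SDR if the model is semidefinite. Projecting onto $x$ proves both assertions.

(a) Let the here-and-now decision be a symmetric $5\times5$ matrix $X$. Take $\mathcal U=\{\zeta\ge0:\|\zeta\|_2\le1\}$ and the constraints $y=X\zeta$ and $\|y\|_2\le1$. Let $S$ be the feasible set.

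If $X\in S$, then $\zeta^\top X\zeta\le\|\zeta\|_2^2$ for all $\zeta\ge0$, so $I-X\in\mathrm{COP}_5$. Conversely, let $A$ be strictly copositive. For all sufficiently small $\varepsilon>0$ and all unit vectors $\zeta\ge0$,
$$\|(I-\varepsilon A)\zeta\|_2^2=1-2\varepsilon\,\zeta^\top A\zeta+\varepsilon^2\|A\zeta\|_2^2\le1,$$
so $I-\varepsilon A\in S$. The closed conic hull of $I-S$ is therefore $\mathrm{COP}_5$, and $S$ is not SDR.

(b) Let $\mathcal U$ be the standard simplex in $\mathbb R^5$, and take the constraints $y=X\zeta$ and $\zeta^\top y\ge0$. The feasible set is $\mathrm{COP}_5$.

(c) Let $c_1,c_2,\dots$ be dense in the unit circle of $\mathbb R^2$, and put
$$Z=\Big\{(x,\zeta,\tau):\ \|x\|_2\le1,\ \ \tau\ge0,\ \ \zeta-k\le\sqrt{\tau\,(1-c_k^\top x)}\ \text{ for all }k\ge1\Big\}.$$
This set is closed and convex. Take $y=(y',y'',\tau)$ and the constraints $y'=x$, $y''=\zeta$ and $\operatorname{dist}(y,Z)\le0$.

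The decision $x=c_k$ is infeasible for $\zeta>k$. For any other $x$ in the unit disk and any $\zeta$, a large $\tau$ is feasible, since only the finitely many indices $k<\zeta$ matter. The feasible set is thus the unit disk without the points $c_k$.

Suppose this set were a countable union of compact sets. Each of them misses every $c_k$, and so meets the circle in a nowhere dense set. Together with the points $c_k$ they would cover the circle, contradicting Baire's theorem. □

## 4. Conclusion and future research

Every multistage robust convex problem of the form (1) over a polytope has an exact linear reformulation with fixed recourse and polynomial size, without any recourse assumption. Methods for multistage linear models that accept a convex uncertainty set coupling the stages therefore apply to these problems. The reformulation is exact, so it is as hard to solve to optimality as the original problem. We have not tested it numerically.

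The linear decision rules constructed in Theorem 2 do not use the matrices $\Lambda_i$, whereas the exact policy (8) does. It would be useful to find tractable rules that exploit them. It is also open whether the size of $\Xi$ can be reduced substantially for general polytopes.

## A. Appendix: Proof of Theorem 3

Add the box rows, in which $B$ is zero. Since $\mathcal U$ is finite, $x$ is feasible if and only if $(x,R)$ is feasible for the boxed version of (10) for some $R$.

A state is now $q=(u,v,z,W)$ with $W\in\mathbb R^{m\times n_\zeta}$. Put
$$\tilde u=\bar u+\sum_lB(e_l)^\top We_l,\qquad\langle F,W\rangle=\sum_{i,l}F_{il}W_{il}.$$
For $W=v\zeta^\top$ these equal $\bar u+B(\zeta)^\top v$ and $v^\top F\zeta$. The uncertain parameters are as in §2.3, without $a$. The uncertainty set is given by (6c) and
$$\zeta\in C,\quad\nu^H\in\mathcal V,\quad\tilde u^t_s=0\ \ (s\ge t),\quad|W^H_{il}|\le e_l^\top\zeta,\quad|W^H_{il}-v^H_i|\le1-e_l^\top\zeta.$$
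The adjustable variables are the scalars $\theta^t$ and $\theta^{t,k}$ in stage $t$, and $\omega\in\mathbb R^{n_\zeta}$ in stage $H$. The constraints are

$$
\begin{aligned}
&(v^1)^\top f+\langle F,W^1\rangle-e^\top z^1+\theta^1\le0,\\
&\theta^t=\textstyle\sum_k\theta^{t,k}\ \ (t<H),\qquad|\theta^t-\theta^{t-1,k}|\le M\rho^{t,k}\ \ (t>1),\\
&\omega\le M\zeta,\qquad\omega\le M(e-\zeta),\qquad\theta^H+e^\top\omega\ge0.
\end{aligned}\tag{11}
$$

*From the boxed model to (11).* Extend a feasible policy to $\{0,1\}^{n_\zeta}$ by setting $y_t=0$ on histories that do not occur in $\mathcal U$. For $\zeta\in C$, let $\hat\zeta$ be obtained by rounding each coordinate to the nearest of 0 and 1, with ties rounded down. Define
$$\theta_t(q)=e^\top z-v^\top f-\langle F,W\rangle-\sum_{s\le t}\tilde u_s^\top y_s(\hat\zeta).$$
Take $\theta^t=\theta_t(q^t)$, $\theta^{t,k}=\theta_t(q^{t,k})$ and $\omega=M\min\{\zeta,e-\zeta\}$, so that $e^\top\omega=M\|\zeta-\hat\zeta\|_1$. The maps $\theta_t$ are linear with bounded coefficients, and $\theta_t(q^t)=\theta_{t-1}(q^t)$. Hence the first two lines of (11) hold for large $M$. The bounds on $\omega$ hold by definition, and only the last inequality remains.

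The uncertainty set gives $|W^H_{il}-v^H_i\,e_l^\top\hat\zeta|\le|e_l^\top(\zeta-\hat\zeta)|$. Replacing $W^H$ by $v^H\hat\zeta^\top$ therefore changes $\theta^H$ by at most $c\|\zeta-\hat\zeta\|_1$, where $c$ does not depend on $\xi$. There are two cases.

- If $\hat\zeta\in\mathcal U$, the value after replacement is nonnegative by (10) and $\nu^H\in\mathcal V$. So $M\ge c$ suffices.
- If $\hat\zeta\notin\mathcal U$, then $\hat\zeta$ is one of finitely many points outside the closed set $C$. So $\|\zeta-\hat\zeta\|_1$ is bounded away from zero. Since $\theta^H$ is bounded, a large $M$ suffices.

*From (11) to the boxed model.* Suppose that $(x,R,M)$ is feasible for (11) and that $(x,R)$ is infeasible for the boxed model. Lemma 1 gives a scenario tree without a feasible tree policy.

Repeat the proof of Lemma 3, adding the term $(B(\zeta[n])y[n])_i$ to each affine function. With $W(n)=v(n)\zeta[n]^\top$ on the leaves, the coefficient of $y(n)$ on level $t$ becomes $\tilde u_t(n)$. The cancellation by box rows is unchanged, because $B$ and $F$ vanish in those rows. We obtain states $q(n)$ with $\tilde u_s(n)=0$ for $n$ on level $t\le s$, and with
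$$v^\top f+\langle F,W\rangle-e^\top z>0\quad\text{at the root.}$$

Scale these states so that $\|q(n)\|\le1$ at all nodes. Since every $\zeta[n]$ is binary, each path defines a point of the uncertainty set, as in Step 2 of the proof of Theorem 1. That step also shows that $\theta^1$ is the sum of the values of $\theta^H$ at the leaves. At each leaf $\omega\le0$, so $\theta^H\ge0$. Thus $\theta^1\ge0$, which contradicts the first line of (11). □
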